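# A Direct Proof of Optimism for the General Exploratory Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

The General Exploratory Bonus (GEB) of Li, Oh and Li (2026) guides exploration in reinforcement learning from human feedback (RLHF). Its main guarantee is that a mixed derivative of the bonus, in the current and reference policies, is negative. The published proof passes through an inner policy optimization, a normalizing constant, and an equivalence lemma based on Karush–Kuhn–Tucker (KKT) conditions. We remove all three and prove the theorem with one use of the chain rule and one of the product rule. The argument covers every real $\alpha$, weakens the assumption $u>\alpha$ to $u>0$, and shows that the remaining hypothesis is necessary. A two-response example shows that the removed steps cannot give a stronger theorem: under the same hypotheses, the normalized bonus can fail to be optimistic.

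## 1 Introduction

An online RLHF algorithm receives feedback only on the responses it samples. Several methods therefore add a bonus to the training objective to favor rarely sampled responses (Zhang et al., 2024; Xie et al., 2024; Cen et al., 2024). Li, Oh and Li (2026), henceforth LOL, formalize this aim as a sign condition on a mixed derivative. Their main result, Theorem 4.2, states that GEB meets this condition whenever its design function $u$ satisfies a differential inequality and $u>\alpha$.

Their proof (Appendices B.4 and B.5) is the only one we know of. It has four steps:

- (i) Substitute a formula for the maximizer of a regularized policy objective, which introduces a normalizer $Z$.
- (ii) Remove $Z$ using their Lemma 4.1, which compares the KKT systems and second derivatives of two constrained problems.
- (iii) Verify the hypotheses of that lemma for $\alpha$-divergences.
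- (iv) Differentiate the resulting bonus.

We observe that step (iv), carried out one response at a time, is a complete proof by itself. The derivative formula is due to LOL, who state it summed over responses. Our simplification is to eliminate steps (i)–(iii), with no lemma in their place. Our contributions are:

1. We prove the full theorem, and its converse, from the definition of the bonus (Theorem 4.1).
2. We show that steps (i)–(iii) cannot transfer optimism to the normalized bonus in general, so omitting them loses nothing (Proposition 3.1).
3. For the designs used in LOL's experiments, we prove that the exact value of the inner optimization is nevertheless optimistic (Proposition 4.3).

The proof of Theorem 4.1 uses none of the other results.

## 2 Preliminaries

**Policies and derivatives.** Fix a prompt $x$ and a finite or countable response set $\mathcal Y$. Write $p_y=\pi(y|x)$ and $q_y=\pi_{\rm ref}(y|x)$. As in LOL, partial derivatives treat these probabilities as independent coordinates.

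A *design* assigns to each response a positive function $u_y=u_y(p_y,q_y)$, whose form may depend on $x$ and $y$. When $y$ is fixed, we drop the subscript. We assume that the derivatives $\partial_pu$, $\partial_qu$ and $\partial_q\partial_pu$ appearing in the theorem exist.

**The $\alpha$-divergence.** Its generator $f$ on $(0,\infty)$ is determined by

$$f''(t)=t^{\alpha-2},\qquad f(1)=f'(1)=0. \tag{1}$$

Explicitly,

$$f(t)=\frac{t^\alpha-\alpha t-(1-\alpha)}{\alpha(\alpha-1)},$$

with limits $t\log t-t+1$ at $\alpha=1$ and $t-1-\log t$ at $\alpha=0$. This is the standard convex generator and the one used in LOL's proofs. The denominator $\alpha(1-\alpha)$ in their Definition 3.2 is a sign misprint.

**The bonus.** Let $\beta>0$ and $h(t)=tf'(t)-f(t)$. The GEB at prompt $x$ is

$$\mathcal L=\beta\sum_{z\in\mathcal Y}q_z\,h(u_z), \tag{2}$$

where the sum is assumed to converge absolutely. The bonus in LOL's Theorem 4.2 is, by definition, $\mathcal L_{\rm bonus}=\mathbb E_{x\sim\rho}\,\mathcal L$.

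**Definition 2.1 (Optimism; LOL, Definition 3.1, with sampling policy $\pi_{\rm ref}$).** A bonus $B$ is *optimistic* at $(x,y)$ if $\partial_{q_y}\partial_{p_y}B<0$.

We work conditionally on the prompt. Passing from $\mathcal L$ to $\mathcal L_{\rm bonus}$ only multiplies this derivative by the prompt's weight $\rho(x)$.

## 3 Normalization and Why It Does Not Preserve Optimism

This section explains why we bypass steps (i)–(iii).

### 3.1 Two auxiliary bonuses

LOL motivate (2) by setting $R_z=\beta f'(u_z)$ and considering the *variational bonus*

$$\mathcal V=\max_{\mu}\Big\{\sum_z\mu_zR_z-\beta\sum_zq_zf(\mu_z/q_z)\Big\}, \tag{3}$$

where $\mu$ ranges over distributions on $\mathcal Y$ and $f(0)$ is understood as a limit. Evaluating the objective at $\mu_z=q_zu_z/Z$ gives their *normalized bonus*

$$\widehat{\mathcal L}=\beta\sum_zq_z\Big[\frac{u_z}{Z}f'(u_z)-f\Big(\frac{u_z}{Z}\Big)\Big],\qquad Z=\sum_zq_zu_z. \tag{4}$$

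Their Lemma 4.1 asserts that (2) and (4) have the same optimal policies. The hypotheses of their Theorem 4.2 are $0\le\alpha\le1$, $u>\alpha$, and $C_\alpha[u]<0$, where

$$C_\alpha[u]:=\partial_pu+q\,\partial_q\partial_pu+\frac{(\alpha-1)q}{u}\,\partial_pu\,\partial_qu. \tag{5}$$

### 3.2 A counterexample under KL regularization

Two objectives can share their optimal policies while their mixed derivatives have opposite signs.

**Proposition 3.1 (Normalization can reverse optimism).** *Let $\alpha=1$, $\mathcal Y=\{1,2\}$, and $u=2-p+10q^2$. Then $u>\alpha$ and $C_1[u]=-1$ throughout $(0,1)^2$. For a fixed reference policy, $\mathcal L$, $\widehat{\mathcal L}$ and $\mathcal V$ have the same maximizers over any set of policies. Nevertheless, at $(p_1,p_2)=(0.5,0.5)$ and $(q_1,q_2)=(0.9,0.1)$,*

$$\partial_{q_1}\partial_{p_1}\widehat{\mathcal L}=\partial_{q_1}\partial_{p_1}\mathcal V>0.$$

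The proof is in Appendix B.1. The example does not contradict LOL's theorem, which is stated for (2). It shows that the same statement for (3) or (4) is false.

## 4 Optimism of GEB by Direct Differentiation

**The main theorem.** The expression (5) is an expanded product rule, up to a positive factor.

**Theorem 4.1.** *Let $\alpha\in\mathbb R$ and $u>0$. The bonus $\mathcal L$ is optimistic at $(x,y)$ if and only if $C_\alpha[u]<0$ there.*

*Proof.* By (1), $h'(t)=tf''(t)=t^{\alpha-1}$. Only the term $z=y$ of (2) involves $p=p_y$, so the chain rule gives

$$\partial_p\mathcal L=\beta\,q\,u^{\alpha-1}\,\partial_pu.$$

The product rule in $q=q_y$ then gives

$$\partial_q\partial_p\mathcal L=\beta\Big[u^{\alpha-1}\partial_pu+q\,u^{\alpha-1}\partial_q\partial_pu+(\alpha-1)\,q\,u^{\alpha-2}\,\partial_qu\,\partial_pu\Big]=\beta u^{\alpha-1}C_\alpha[u].$$

Since $\beta u^{\alpha-1}>0$, the claim follows. $\square$

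If $0\le\alpha\le1$ and $u>\alpha$, then $u>0$. The "if" direction is therefore LOL's Theorem 4.2 at full strength, including both KL endpoints and designs that depend on $\pi_{\rm ref}$. The inequality holds at each $(x,y)$, so it also holds after summing over responses and averaging over prompts, which is the form displayed in their proof.

**The role of $u>\alpha$.** When LOL differentiate (4), they hold $Z$ constant. Under that convention the normalized bonus is optimistic too, and this is the only place where we use $u>\alpha$.

**Corollary 4.2 (Frozen normalizer).** *Let $0\le\alpha\le1$, $u_z>\alpha$ for all $z$, and $Z<\infty$. If $Z$ is held constant in both differentiations, then $\widehat{\mathcal L}$ is optimistic at $(x,y)$ if and only if $C_\alpha[u]<0$ there.*

The proof is in Appendix B.2.

**Optimism of the variational bonus.** The design in Proposition 3.1 depends on the reference policy. Without such dependence, the exact value (3) is optimistic and nothing needs to be frozen.

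**Proposition 4.3 (Reference-free designs).** *Let $0\le\alpha\le1$ and $2\le|\mathcal Y|<\infty$, with every $q_z>0$. Suppose each $u_z>0$ depends only on $p_z$. Then $\mathcal V$ is optimistic at $(x,y)$ whenever $u_y'(p_y)<0$.*

The reason is that $\partial_{p_y}\mathcal V$ is a negative multiple of the mass that the inner maximizer puts on $y$, and this mass increases with $q_y$. Appendix B.3 gives the proof.

> **Takeaways.** GEB is a sum of one term per response, so its optimism can be read from a single term. Normalization couples the responses and can reverse the sign. For reference-free designs, the exact variational bonus remains optimistic.

## 5 Examples

By Theorem 4.1, checking a design amounts to evaluating (5). For $0\le\alpha\le1$ and $0<p,q<1$ we obtain:

| Design $u$ | $C_\alpha[u]$ | Is $\mathcal L$ optimistic? |
|---|---|---|
| $1+\alpha-p$ | $-1$ | yes |
| $1/p$ | $-1/p^2$ | yes |
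| $\operatorname{arctanh}(1-p)+\alpha$ | $-1/(p(2-p))$ | yes |
| $p/q$ | $(1-\alpha)/q$ | no |

The first three are the designs in LOL's experiments, and Proposition 4.3 applies to each. The fourth is the reparameterized bonus whose failure they establish separately in their Lemma 3.2. It need not satisfy $u>\alpha$, but Theorem 4.1 still covers it.

## 6 Conclusion

The optimism theorem for GEB follows from $h'(t)=t^{\alpha-1}$ and two differentiations. It requires no inner maximizer, normalizer, or Lagrange multiplier. Like the original theorem, our results concern the sign of a derivative and do not give a regret or sample-complexity bound.

## Appendix A: Related Works

**Exploratory bonuses.** The closest work is LOL. The bonus, the optimism condition, the expression (5), the summed mixed-derivative formula, and the factor $\Lambda$ in Appendix B.2 are theirs. Their framework builds on the bonuses of Zhang et al. (2024), Xie et al. (2024) and Cen et al. (2024), and on the reward reparameterization of Wang et al. (2023). Wu et al. (2026) prove regret bounds under $f$-divergence regularization using a different notion of optimism, based on confidence bounds.

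**Duality for $f$-divergences.** The function $h$ equals $f^\ast\circ f'$, where $f^\ast$ is the convex conjugate. Belousov and Peters (2018) record these conjugates for the $\alpha$-family. Appendix B.3 uses two standard facts, both reproved there. The maximizer of (3) is normalized by an additive shift of the reward (Ben-Tal and Teboulle, 1987; Belousov and Peters, 2018; Wu et al., 2026). The gradient of the optimal value in the reward is that maximizer, an instance of the envelope theorem used, for example, by Zhao et al. (2025).

## Appendix B: Proofs for the Auxiliary Bonuses

### B.1 Proof of Proposition 3.1

The claims $u>1$ and $C_1[u]=-1$ are immediate. For $\alpha=1$ we have $f'(t)=\log t$ and $h(t)=t-1$. Put $S=q_1+q_2$. The objective in (3) equals

$$\beta\Big[\log Z+1-S-\sum_z\mu_z\log\frac{\mu_z}{q_zu_z/Z}\Big].$$

The last sum is a KL divergence between distributions. It is nonnegative and vanishes at $\mu_z=q_zu_z/Z$. Hence

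$$\mathcal V=\widehat{\mathcal L}=\beta(\log Z+1-S),\qquad \mathcal L=\beta(Z-S).$$

For a fixed reference policy, all three are strictly increasing functions of $Z$, so they have the same maximizers.

Here $Z=\sum_z(2q_z-p_zq_z+10q_z^3)$. At the stated point,

$$Z=8.8,\qquad \partial_{p_1}Z=-0.9,\qquad \partial_{q_1}Z=25.8,\qquad \partial_{q_1}\partial_{p_1}Z=-1.$$

Since $S$ does not depend on $p_1$,

$$\partial_{q_1}\partial_{p_1}\mathcal V=\beta\,\frac{Z\,\partial_{q_1}\partial_{p_1}Z-\partial_{p_1}Z\,\partial_{q_1}Z}{Z^2}=\frac{14.42\,\beta}{Z^2}>0.\qquad\square$$

The failure persists if one imposes $p_2=1-p_1$ and $q_2=1-q_1$ before differentiating. The three derivatives of $Z$ become $-0.8$, $24$ and $-2$, and the numerator becomes $-17.6+19.2>0$.

### B.2 Proof of Corollary 4.2

With $Z$ constant, (4) is (2) with $h$ replaced by $k(t)=(t/Z)f'(t)-f(t/Z)$. By (1) and the substitution $w=t/s$,

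$$f'(t)-f'(t/Z)=\int_{t/Z}^{t}w^{\alpha-2}\,dw=t^{\alpha-1}\int_1^Zs^{-\alpha}\,ds.$$

Therefore

$$k'(t)=\frac{tf''(t)+f'(t)-f'(t/Z)}{Z}=\Lambda\,h'(t),\qquad \Lambda=\frac1Z\Big(1+\int_1^Zs^{-\alpha}\,ds\Big).$$

If $Z\ge1$, then $\Lambda>0$. Otherwise $\alpha<Z<1$, because $Z$ is an average of the $u_z$. In that case $Z^{1-\alpha}\ge Z>\alpha$, so

$$Z\Lambda=\frac{Z^{1-\alpha}-\alpha}{1-\alpha}>0.$$

Thus $\partial_q\partial_p\widehat{\mathcal L}=\Lambda\,\partial_q\partial_p\mathcal L$ with $\Lambda>0$, and Theorem 4.1 applies. $\square$

### B.3 Proof of Proposition 4.3

**The maximizer.** Let $b=1/(1-\alpha)$, with $b=\infty$ if $\alpha=1$. The map $f':(0,\infty)\to(-\infty,b)$ is a bijection with smooth inverse $g$, and $g'>0$. Put $s_z=f'(u_z)$, which does not depend on the reference policy.

As $\lambda$ runs over $(\max_zs_z-b,\infty)$, the sum $\sum_zq_zg(s_z-\lambda)$ decreases from $\infty$ to $0$ with strictly negative derivative. Hence there is a unique $\lambda$ satisfying

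$$\sum_zq_z\,g(s_z-\lambda)=1, \tag{6}$$

and it is smooth in $(s_z,q_z)_z$ by the implicit function theorem. Set $t_z=g(s_z-\lambda)$ and $\mu^\ast_z=q_zt_z$, so that $\mu^\ast$ is a distribution and $s_z=\lambda+f'(t_z)$.

Convexity of $f$ gives $wf'(t)-f(w)\le h(t)$ for all $w\ge0$, with equality at $w=t$. Every distribution $\mu$ therefore satisfies

$$\sum_z\mu_zs_z-\sum_zq_zf\Big(\frac{\mu_z}{q_z}\Big)=\lambda+\sum_zq_z\Big[\frac{\mu_z}{q_z}f'(t_z)-f\Big(\frac{\mu_z}{q_z}\Big)\Big]\le\lambda+\sum_zq_zh(t_z),$$

with equality at $\mu^\ast$. Thus $\mathcal V/\beta=\lambda+\sum_zq_z\,h(g(s_z-\lambda))$.

**The first derivative.** We have $(h\circ g)'=g\,f''(g)\,g'=g$. When we differentiate $\mathcal V/\beta$ in $s_y$, the coefficient of $\partial_{s_y}\lambda$ is $1-\sum_zq_zt_z=0$. So $\partial_{s_y}\mathcal V=\beta\mu^\ast_y$, and

$$\partial_{p_y}\mathcal V=\beta f''(u_y)\,u_y'(p_y)\cdot\mu^\ast_y. \tag{7}$$

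The factor multiplying $\mu^\ast_y$ is negative and independent of $q_y$.

**The second derivative.** Differentiating (6) in $q_y$ gives

$$\partial_{q_y}\lambda=\frac{t_y}{\sum_zq_z\,g'(s_z-\lambda)}>0.$$

Since $\mu^\ast_y=1-\sum_{z\ne y}q_zg(s_z-\lambda)$ and $|\mathcal Y|\ge2$,

$$\partial_{q_y}\mu^\ast_y=(\partial_{q_y}\lambda)\sum_{z\ne y}q_z\,g'(s_z-\lambda)>0.$$

Together with (7), this gives $\partial_{q_y}\partial_{p_y}\mathcal V<0$. $\square$
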